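# How much do functional principal components lose when non-detects are substituted?

Claude

*Autonomous unpublished manuscript*

## Abstract

Functional data with a detection limit are often analysed by substituting the limit for the unobserved values and applying ordinary functional principal component analysis (FPCA). The resulting components are known to be biased. We ask how much of the true variation they can fail to explain, and which substitution makes this loss smallest.

We give sharp answers for Gaussian curves with an arbitrary covariance function. If the censoring probability never exceeds $q\le 1/2$, the first $L$ components explain at least $(1-q)^2$ times the optimal variance. If the limit equals the mean, the sharp factor is $2/\pi$. With a constant censoring probability, a positive guarantee exists exactly when that probability is below $0.805\ldots$.

For every $q\le1/2$ we also find the substitution rule with the best guarantee for the leading component. This guarantee equals the Fisher information in one censored standard normal observation.

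## 1 Introduction

Longitudinal biomarkers are frequently measured with instruments that cannot report values below a detection limit (DL). The simplest analysis replaces these values by the DL and applies FPCA, for example as in Yao et al. (2005). We call this the standard method. Liu and Houwing-Duistermaat (2025) proposed an alternative based on a quadratic approximation of the censored loglikelihood. Murphy et al. (2024) used a local likelihood without this approximation, and Koerner et al. (2026) extended that approach to informative sampling.

The evidence against substitution comes mainly from examples and simulations, both for functional data and in environmental statistics (Farnham et al. 2002, Helsel 2006). It is also well known that coarsened measurements can create artificial factors (McDonald and Ahlawat 1974). Examples do not show how large the damage can become. Since FPCA is used for dimension reduction, a natural measure of the damage is the true variance explained by the components obtained after substitution, relative to the variance explained by the true components.

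Two lines of theory are close to this question. Guo and Zhang (2022) used Hermite expansions and Schur products to bound the extreme eigenvalues of the correlation operator of a pointwise transformed Gaussian process. Their results do not concern its eigenfunctions. Feldman (2023) studied principal components of entrywise transformed spiked matrices, including the transformation $\max(y,0)$. In such models the best transformation is a score function (Perry et al. 2016, Mergny et al. 2024). There the signal has low rank and is small in each entry, so the first nonvanishing term of an expansion determines the answer. For functional data the signal is not small, and the higher terms create components that compete with the true ones.

In this paper we take the worst case over all covariance functions and all noise levels. Theorem 1 gives the exact guarantee for the standard method when the censoring probability varies over time and is at most one half. Theorem 2 treats a constant censoring probability and locates the point at which the method breaks down. Theorem 3 gives the minimax substitution rule. To our knowledge these worst cases have not been studied before. We then evaluate the bounds, revisit the simulation design of Liu and Houwing-Duistermaat (2025), and discuss what remains open.

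## 2 Methodology

### 2.1 FPCA after substitution

On $I=[0,1]$, let
$$X(t)=\mu(t)+\sum_{l\ge1}\xi_l\psi_l(t),\qquad C(s,t)=\sum_{l\ge1}\lambda_l\psi_l(s)\psi_l(t).$$
Here the $\psi_l$ are orthonormal, the scores $\xi_l\sim\mathcal N(0,\lambda_l)$ are independent, $\lambda_1\ge\lambda_2\ge\dots$, and $0<\sum_l\lambda_l<\infty$. A measurement at time $t$ is $Y(t)=X(t)+\epsilon$, with a new independent error $\epsilon\sim\mathcal N(0,\sigma^2)$, $\sigma\ge0$, for each measurement. Only $\max\{Y(t),c\}$ is recorded. A *model* is a choice of $(\mu,C,\sigma,c)$ for which $\tau(t)^2=C(t,t)+\sigma^2$ is positive. Put
$$Z(t)=\frac{Y(t)-\mu(t)}{\tau(t)},\qquad z(t)=\frac{c-\mu(t)}{\tau(t)},\qquad \rho(s,t)=\frac{C(s,t)}{\tau(s)\tau(t)}.$$
The censoring probability is $q(t)=\Phi(z(t))$, and $p(t)=1-q(t)$. We write $\phi$ for the standard normal density, and $Z,\zeta,\zeta_0,\zeta_1,\dots$ for independent standard normal variables. A kernel and its integral operator share one symbol.

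A *substitution rule* replaces each record by a measurable function of that record and of $(c,\mu(t),\tau(t))$, with finite variance. The result can be written as
$$W(t)=\mu(t)+\tau(t)g_t(Z(t)),$$
where $g_t$ is constant on $(-\infty,z(t)]$. Detected values may be transformed too. The standard method has $g_t(x)=\max\{x,z(t)\}$. We consider models with $\int\operatorname{var}W(t)\,dt<\infty$, which is automatic for the two specific rules studied below.

Ordinary FPCA of the substituted data estimates $K(s,t)=\operatorname{cov}\{W(s),W(t)\}$, $s\ne t$. Let $\kappa_1\ge\kappa_2\ge\dots$ be its eigenvalues and $v_1,v_2,\dots$ its orthonormal eigenfunctions. We define the *efficiency* of the first $L$ components as
$$e_L=\frac{\sum_{l\le L}\langle v_l,Cv_l\rangle}{\sum_{l\le L}\lambda_l}\in[0,1].$$
When eigenvalues are tied, we take the infimum over the choices of the $v_l$. If $\kappa_L>\kappa_{L+1}$, then $e_L$ is the limiting efficiency of any estimator of $K$ that is consistent in operator norm. It therefore applies to sparse and dense designs alike.

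### 2.2 The covariance function after substitution

Let $He_k$ be the monic Hermite polynomials, and put $\hat u_k=E[u(Z)He_k(Z)]/\sqrt{k!}$ for a function $u$. Write $a_k(t)$ for these coefficients of $g_t$. Mehler's formula gives
$$K(s,t)=\tau(s)\tau(t)\sum_{k\ge1}a_k(s)a_k(t)\rho(s,t)^k. \tag{1}$$
If $a_1$ does not vanish, this becomes
$$K(s,t)=a_1(s)a_1(t)\{C(s,t)+R(s,t)\},\qquad R(s,t)=\tau(s)\tau(t)\rho(s,t)^2d(s,t), \tag{2}$$
where
$$d(s,t)=\sum_{k\ge2}\frac{a_k(s)a_k(t)}{a_1(s)a_1(t)}\rho(s,t)^{k-2}.$$
We also put $\beta(t)=\sum_{k\ge2}a_k(t)^2/a_1(t)^2$.

Call $M$ a *multiplier with bound $D(t)$* if $M(s,t)=\sum_jm_j(s)m_j(t)$ with $\sum_jm_j(t)^2\le D(t)$. The expansion of $C$ shows that $\rho$, and hence every power of $\rho$, is a multiplier with bound 1. With $\circ$ denoting the pointwise product of kernels, it follows that
$$R=M\circ C,\quad\text{where } M=\rho\circ d\text{ is a multiplier with bound }\beta(t). \tag{3}$$

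Part (i) of the first lemma is a classical property of Schur products (see Bapat and Sunder 1985). Part (ii) is a weighted version.

**Lemma 1.** *Let $M$ be a multiplier with bound $D$, where $\sup D<\infty$. Let $B$ be a positive semidefinite trace class operator with decreasing eigenvalues $\alpha_l$ and orthonormal eigenfunctions $u_l$. Then $M\circ B$ is positive semidefinite, and*

*(i) for all orthonormal $w_1,\dots,w_L$,*
$$\sum_{l\le L}\langle w_l,(M\circ B)w_l\rangle\le\sup D\,\sum_{l\le L}\alpha_l;$$

*(ii) for the eigenfunctions of $B$,*
$$\sum_{l\le L}\langle u_l,(M\circ B)u_l\rangle\le\sum_{l\le L}\alpha_l\int Du_l^2 .$$

**Proof.** Regard the $m_j$ as multiplication operators, so that $M\circ B=\sum_jm_jBm_j$. This map preserves the positive semidefinite order $\preceq$. It sends the identity to an operator bounded by multiplication by $D$, and it sends $u\otimes u$ to an operator of trace at most $\int Du^2$. Since
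$$B\preceq\sum_{l\le L}(\alpha_l-\alpha_L)\,u_l\otimes u_l+\alpha_L\,\mathrm{Id},$$
we obtain
$$\sum_{l\le L}\langle w_l,(M\circ B)w_l\rangle\le\sum_{l\le L}(\alpha_l-\alpha_L)\int Du_l^2+\alpha_L\sum_{l\le L}\int Dw_l^2 .$$
Both parts follow. ∎

The next lemma gives lower bounds on the efficiency. Part (i) separates a linear term from a positive semidefinite remainder, an idea used by Rietz (1974) for Grothendieck's inequality. Part (ii) compares the remainder with the whole kernel $C+R$.

**Lemma 2.** *Suppose that $a_1(t)$ is a nonzero constant and that $\beta(t)$ is bounded.*

*(i) For every $L$, $e_L\ge1-\sup_t\beta(t)$.*

*(ii) If $0\le\gamma\le1$ and $\|R\|\le\gamma\|C+R\|$, then $e_1\ge1-\gamma$. This norm inequality holds whenever*
$$|d(s,t)|\le\gamma\{1+\rho(s,t)d(s,t)\}\quad\text{for all }s,t. \tag{4}$$

**Proof.** The $v_l$ are the leading eigenfunctions of $C+R$, and $C+R\succeq C$. Hence $\sum_{l\le L}\langle v_l,(C+R)v_l\rangle\ge\sum_{l\le L}\lambda_l$. Subtracting the bound on $R$ given by (3) and Lemma 1(i) proves (i).

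For (ii),
$$\langle v_1,Cv_1\rangle\ge\|C+R\|-\|R\|\ge(1-\gamma)\|C+R\|\ge(1-\gamma)\lambda_1 .$$
Condition (4) implies $|R|\le\gamma\,\rho\circ(C+R)$ pointwise. For a unit function $v$, Lemma 1(i) then gives
$$\langle v,Rv\rangle\le\gamma\big\langle|v|,\{\rho\circ(C+R)\}|v|\big\rangle\le\gamma\|C+R\|.\qquad∎$$

For upper bounds we construct unfavourable models.

**Remark 1.** It suffices to construct them for $L=1$. Given a model with $\kappa_1>\kappa_2$, place $L$ independent copies of it on $L$ equal subintervals of $I$. Both $C$ and $K$ become block diagonal with identical blocks. Thus $e_L$ of the new model equals $e_1$ of the original one.

**Lemma 3.** *Fix a rule and $q\in(0,1)$, and let $g$ be the function that the rule uses when $\mu=0$, $\tau=1$ and $c=\Phi^{-1}(q)$. For every $L$, the infimum of $e_L$ over models with $q(t)\equiv q$ is at most $\operatorname{corr}^2\{g(Z),Z\}$, which is read as zero for constant $g$.*

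**Proof.** Take $\mu=0$, $\sigma=0$ and $c=\Phi^{-1}(q)$. If $g$ is constant, then $X(t)=\zeta_0$ gives $K=0$ and $e_L=0$. Otherwise put $f_g(r)=\sum_{k\ge1}a_k^2r^k$.

Divide $I$ into an interval $I_0$ of length $\alpha$ and $N$ further intervals $I_1,\dots,I_N$ of equal length. For $0<\delta<1$, let $X=\zeta_0$ on $I_0$ and $X=\sqrt\delta\,\zeta+\sqrt{1-\delta}\,\zeta_i$ on $I_i$. By (1), $K$ has two diagonal blocks. Their largest eigenvalues are $\alpha f_g(1)$ and $(1-\alpha)\theta$, where
$$\theta=f_g(\delta)+\{f_g(1)-f_g(\delta)\}/N .$$
Choose $\alpha$ so that $\alpha f_g(1)=(1+\delta)(1-\alpha)\theta$. Then $\kappa_1$ is simple and $v_1$ is proportional to the indicator of $I_0$. We have $\langle v_1,Cv_1\rangle=\alpha$ and $\lambda_1\ge(1-\alpha)\delta$, so
$$e_1\le\frac{(1+\delta)\theta}{\delta f_g(1)}.$$
As $N\to\infty$ and then $\delta\to0$, this tends to $a_1^2/f_g(1)=\operatorname{corr}^2\{g(Z),Z\}$. Remark 1 completes the proof. ∎

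### 2.3 Eigenvalues and functional principal components of the standard method

For $g(x)=\max(x,z)$, Gaussian integration by parts gives
$$a_1=p,\qquad a_k=\frac{\phi(z)He_{k-2}(z)}{\sqrt{k!}}\quad(k\ge2),\qquad\sum_{k\ge1}ka_k^2=E[g'(Z)^2]=p. \tag{5}$$
In particular $2\sum_{k\ge2}a_k^2\le p-p^2$, so that
$$\beta(t)\le\frac{q(t)}{2p(t)}. \tag{6}$$

**Theorem 1.** *Suppose that $q(t)\le\bar q\le1/2$ for all $t$. For the standard method and every $L$,*
$$\sum_{l\le L}\langle v_l,Cv_l\rangle\ \ge\ \sum_{l\le L}\kappa_l\ \ge\ (1-\bar q)^2\sum_{l\le L}\lambda_l .$$
*The infimum of $e_L$ over these models is exactly $(1-\bar q)^2$.*

**Proof.** Let $P$ denote multiplication by $p(t)$, and put $\theta_l=\int v_l^2\,q/p$. By (2), $C+R=P^{-1}KP^{-1}$. Since $K\succeq\kappa_l\,v_l\otimes v_l$,
$$\langle v_l,(C+R)v_l\rangle\ge\kappa_l\langle v_l,P^{-1}v_l\rangle^2=\kappa_l(1+\theta_l)^2 .$$
By (3),
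$$R\preceq M\circ(C+R)=M'\circ K,\qquad M'(s,t)=\frac{M(s,t)}{p(s)p(t)}.$$
By (6) and $p\ge1/2$, the multiplier $M'$ has bound $q/(2p^3)\le2q/p$. Lemma 1(ii) gives $\sum_{l\le L}\langle v_l,Rv_l\rangle\le2\sum_{l\le L}\kappa_l\theta_l$. Subtracting,
$$\sum_{l\le L}\langle v_l,Cv_l\rangle\ge\sum_{l\le L}\kappa_l(1+\theta_l^2),$$
which proves the first inequality.

For the second, note that $K\succeq PCP$. The operator $PCP$ has the same nonzero eigenvalues as $C^{1/2}P^2C^{1/2}$, and $C^{1/2}P^2C^{1/2}\succeq(1-\bar q)^2C$.

For sharpness, take $(1-\bar q)^2<\ell<1$ and $0<q'<\bar q$ with $\ell(1-q')^2>(1-\bar q)^2$. Let $\sigma=1$. Let $X-\mu$ equal $\delta\zeta_1$ on the first half of $I$ and $\delta\sqrt\ell\,\zeta_2$ on the second. Choose $\mu$ constant on each half so that the censoring probabilities are $\bar q$ and $q'$ respectively. By (1), the indicators of the two halves are eigenfunctions of the rank two operator $K$, with eigenvalues
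$$\tfrac12\delta^2(1-\bar q)^2+O(\delta^4)\qquad\text{and}\qquad\tfrac12\delta^2\ell(1-q')^2+O(\delta^4).$$
For small $\delta$ the second is larger, and $e_1=\ell$. Let $\ell\downarrow(1-\bar q)^2$ and use Remark 1. ∎

**Remark 2.** The first inequality says that the standard method is conservative. The leading components that it selects together explain at least as much true variance as their eigenvalues report. This holds even if some of them are artefacts of the DL.

### 2.4 Constant censoring probability and breakdown

The censoring probability is constant when $X$ is stationary. It is also constant, whatever the covariance function, when $\mu(t)\equiv c$. Let $\mathcal E_L(q)$ be the infimum of $e_L$ for the standard method over all models with $q(t)\equiv q$. Put $z=\Phi^{-1}(q)$, $p=1-q$ and $h=\phi(z)/p$. The normal hazard $h$ increases with $z$ and exceeds $z$. Now $\beta$ is constant, and
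$$1+\beta=\frac{\operatorname{var}\max(Z,z)}{p^2}=\frac{(1+z^2)p-z\phi(z)-\{\phi(z)-zp\}^2}{p^2}. \tag{7}$$
Let $z^*=0.860\ldots$ be the solution of $h=\sqrt2$, and let $q^*=\Phi(z^*)=0.805\ldots$.

**Theorem 2.**

*(a) For every $L$, $\mathcal E_L(1/2)=2/\pi$.*

*(b) If $q\le1/4$, then $\mathcal E_1(q)=1/(1+\beta)$.*

*(c) If $q\ge0.765$, then $\mathcal E_1(q)=\max(1-h^2/2,\,0)$.*

*(d) For every $L$, $\mathcal E_L(q)>0$ if and only if $q<q^*$. If $q>q^*$, there is a model in which $Cv_1=\dots=Cv_L=0$.*

**Proof.** By (5), $(C+R)(s,t)=\tau(s)\tau(t)f(\rho(s,t))$, where
$$f(r)=r+\sum_{k\ge2}b_kr^k,\qquad b_k=\frac{h^2He_{k-2}(z)^2}{k!}.$$
Thus $b_2=h^2/2$, $b_3=h^2z^2/6$ and $\sum_{k\ge2}b_k=\beta$. Mehler's formula gives
$$f''(r)=h^2(1-r^2)^{-1/2}\exp\{z^2r/(1+r)\}>0\qquad(|r|<1).$$
Hence $f(r)\ge r$, so that $d\ge0$ and $R\ge0$ pointwise. Taylor's formula also gives
$$\beta=h^2F(z^2),\qquad F(y)=\int_0^1\frac{1-r}{\sqrt{1-r^2}}\exp\Big(\frac{yr}{1+r}\Big)dr. \tag{8}$$
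The models constructed below have $\mu=0$, $\sigma=0$, $\tau=1$ and $c=z$.

*Part (a).* At $z=0$ we have $\beta=1-2/\pi$, so Lemma 2(i) gives $e_L\ge2/\pi$.

For the converse, note that $b_k=0$ for odd $k\ge3$, so $f(\pm1)=\pm1+\beta$. Fix $\eta>2/\pi$ and put $\delta=\eta/N$. Divide $I$ into $2N$ equal intervals labelled $(i,\pm)$, and on these intervals let
$$X=\sqrt\delta\,\zeta_0\pm\sqrt{1-\delta}\,\zeta_i .$$
The range of $C+R$ consists of step functions. On these, the eigenvalues of $N(C+R)$ and their limits as $N\to\infty$ are as follows.

- For the constant function, $\{f(1)+f(2\delta-1)\}/2+(N-1)f(\delta)\to\beta+\eta$.
- For functions that change sign within each pair, $\{f(1)-f(2\delta-1)\}/2\to1$.
- For functions that are constant within pairs and have integral zero, $\{f(1)+f(2\delta-1)\}/2-f(\delta)\to\beta$.

Since $\beta+\eta>1$, for large $N$ the leading eigenvalue is simple and $v_1=1$. Now $\langle1,C1\rangle=\eta/N$ and $\lambda_1\ge(1-\delta)/N$, so $e_1\le\eta/(1-\delta)$. Let $N\to\infty$ and $\eta\downarrow2/\pi$, and use Remark 1.

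*Part (b).* Lemma 3 gives the upper bound. For the lower bound we first show that $b_3\ge\beta^2$. By (8), this is equivalent to
$$\phi(z)F(z^2)/p\le|z|/\sqrt6 .$$
At $q=1/4$, formula (7) shows that the two sides are $0.2712\ldots$ and $0.2753\ldots$. As $q$ decreases, both $|z|$ and $p$ increase. Moreover $\phi(z)F(z^2)$ decreases, because $r/(1+r)\le1/2$ in (8). So the inequality holds for all $q\le1/4$.

Since $0\le d\le\beta$, we now have
$$\beta-d=\sum_{k\ge3}b_k(1-\rho^{k-2})\ge b_3(1-\rho)\ge\beta d(1-\rho).$$
This rearranges to (4) with $\gamma=\beta/(1+\beta)$, and Lemma 2(ii) applies.

*Upper bounds in (c) and (d).* Fix $\eta\ge0$ with $\eta+b_2>1$, and put $\delta=\eta/N$. Divide $I$ into $2^N$ equal intervals labelled by $x\in\{-1,1\}^N$, and let
$$X=\sqrt\delta\,\zeta_0+\sqrt{(1-\delta)/N}\,\sum_{i=1}^Nx_i\zeta_i .$$
The kernel $C+R$ depends on two labels only through their coordinatewise product. It is therefore diagonalised by the functions $\prod_{i\in A}x_i$, $A\subseteq\{1,\dots,N\}$. The corresponding eigenvalues are
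$$E\Big[f\big(\delta+(1-\delta)\bar x\big)\prod_{i\in A}x_i\Big],$$
where $x$ is uniformly distributed and $\bar x$ is the mean of its coordinates.

We have $|f(r)-r-b_2r^2|\le\beta|r|^3$ and $E|\bar x|^3=O(N^{-3/2})$. Hence
$$E\big|f(\delta+(1-\delta)\bar x)-\delta-\bar x-b_2\bar x^2\big|=O(N^{-3/2}).$$
Up to an error $O(N^{-3/2})$ that is uniform in $A$, the eigenvalue is therefore $(\eta+b_2)/N$ for $A=\emptyset$, $1/N$ for $|A|=1$, and zero otherwise. For large $N$ the leading eigenvalue is simple, $v_1=1$, and again $e_1\le\eta/(1-\delta)$.

By Remark 1, $\mathcal E_L(q)\le\max(1-b_2,0)$ for all $q$ and $L$. If $q>q^*$, then $b_2>1$ and we may take $\eta=0$. This gives $Cv_1=0$, and $L$ copies give the model required in (d).

*Lower bounds in (c) and (d).* Let $0\le z\le z^*$. By (8),
$$\frac1{b_2}\sum_{k\ge4}b_k=2F(z^2)-1-\frac{z^2}3 .$$
The right side is a convex function of $z^2$. By (7) it equals $\pi-3$ at $z=0$ and $0.1432\ldots$ at $z=1$. Hence $\sum_{k\ge4}b_k\le0.144\,b_2$. Also $b_3\le b_2^2$, because $z<h$.

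Since $R\ge0$ pointwise, $\|R\|$ is the supremum of $\langle v,Rv\rangle$ over nonnegative unit functions $v$. For such $v$ put
$$S_k=\iint v(s)v(t)\tau(s)\tau(t)\rho(s,t)^k\,ds\,dt .$$
Each $S_k$ is nonnegative, because $\rho^k$ is positive semidefinite. Since $v\ge0$ and $|\rho|\le1$, we have $S_k\le S_4\le S_2$ for $k\ge4$. Therefore
$$\langle v,Rv\rangle=\sum_{k\ge2}b_kS_k\le b_2\,(S_2+b_2S_3+0.144\,S_4).$$
On the other hand, Lemma 1(i) gives
$$S_2+b_2S_3+b_3S_4\le\langle v,\{\rho\circ(C+R)\}v\rangle\le\|C+R\| .$$
It follows that $\|R\|\le1.144\,b_2\|C+R\|$, and that $\|R\|\le b_2\|C+R\|$ whenever $b_3\ge0.144$.

Both $b_2$ and $b_3$ increase with $z\ge0$. At $z=0.72$, where $q=0.764\ldots$, they equal $0.852\ldots$ and $0.147\ldots$. Lemma 2(ii) thus gives $\mathcal E_1\ge1-b_2$ for $0.72\le z\le z^*$, which completes (c). For $0\le z\le0.72$ it gives $\mathcal E_1\ge1-1.144\,b_2>0$. For $z\le0$, (6) and Lemma 2(i) give $\mathcal E_1\ge1/2$. Finally $e_L\ge e_1/L$, which completes (d). ∎

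**Remark 3.** The constant in (a) is the one in the positive semidefinite Grothendieck inequality (Rietz 1974, Nesterov 1998), and the lower bound has the same origin. The artificial component in (d) is produced by the quadratic term of $f$. A rank one term of this kind also appears in the expansion of kernel matrices by El Karoui (2010). The lower bound in (d) shows that no other mechanism causes an earlier breakdown.

### 2.5 The best substitution rule

For a limit $z=\Phi^{-1}(q)$, let $\tilde Z=E[Z\mid\max(Z,z)]$. Thus $\tilde Z=Z$ if $Z>z$, and $\tilde Z=-\phi(z)/q$ otherwise. Its variance is
$$J(q)=1-q+z\phi(z)+\phi(z)^2/q,$$
the Fisher information for the mean in one censored standard normal observation. Define the *information rule* by
$$W^*(t)=\mu(t)+\frac1{J(q(t))}\times\begin{cases}Y(t)-\mu(t),&Y(t)>c,\\[2pt]-\tau(t)\,\phi(z(t))/q(t),&Y(t)\le c.\end{cases} \tag{9}$$
It replaces a non-detect by its marginal conditional mean and then rescales the deviations from $\mu(t)$.

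**Theorem 3.** *Let $0<\bar q\le1/2$, and take infima over all models with $q(t)\le\bar q$. Then*
$$\max_{\text{rules}}\ \inf_{\text{models}}\ e_1=J(\bar q),$$
*and the information rule attains the maximum. For every $L$ this rule has $e_L\ge2-1/J(\bar q)$, and no rule has $\inf e_L>J(\bar q)$.*

**Proof.** If $g$ is constant below $z$, then $\operatorname{cov}\{g(Z),Z\}=\operatorname{cov}\{g(Z),\tilde Z\}$. By the Cauchy–Schwarz inequality, $\operatorname{corr}^2\{g(Z),Z\}\le J(q)$. Lemma 3 with $q=\bar q$ gives the upper bounds.

For the lower bounds, put
$$u_t(x)=\Big(x+\frac{\phi(z(t))}{q(t)}\Big)1\{x\le z(t)\},\qquad\omega_t=1-J(q(t)),\qquad\omega=1-J(\bar q).$$
Rule (9) has $g_t(x)=\{x-u_t(x)\}/(1-\omega_t)$. Norms and inner products of functions of $x$ refer to the standard normal law. We have
$$E[u_t(Z)]=0,\qquad E[Zu_t(Z)]=\|u_t\|^2=\omega_t .$$
Also $\omega_t=\min_aE[(Z-a)^21\{Z\le z(t)\}]$, which increases with $z(t)$. Hence
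$$\omega_t\le\omega\le1-J(1/2)=\tfrac12-\tfrac1\pi<\tfrac15 .$$
It follows that $a_1(t)=1$ and $\beta(t)=\omega_t/(1-\omega_t)\le1/J(\bar q)-1$. Lemma 2(i) gives the bound on $e_L$.

It remains to verify (4) with $\gamma=\omega$. Fix $s,t$, and write $\rho=\rho(s,t)$ and $d=d(s,t)$. Then
$$d=\frac{Q(u_s,u_t)}{(1-\omega_s)(1-\omega_t)},\qquad\text{where}\quad Q(u,w)=\sum_{k\ge2}\hat u_k\hat w_k\rho^{k-2}.$$
Because $\bar q\le1/2$, every linear combination $u$ of $u_s$ and $u_t$ vanishes on $(0,\infty)$. Thus $\sum_k(-1)^k\hat u_k^2=E[u(Z)u(-Z)]=0$, that is,
$$\sum_{k\text{ even}}\hat u_k^2=\sum_{k\text{ odd}}\hat u_k^2=\tfrac12\|u\|^2 . \tag{10}$$
Moreover $\langle u_s,u_t\rangle\ge0$. Indeed, if $z(s)\le z(t)$, then $u_t(x)-x$ is constant on the support of $u_s$, so $\langle u_s,u_t\rangle=\omega_s$.

*Case 1: $\rho\le0$ or $d\le0$.* Let $u=u_s/\|u_s\|$ and $w=u_t/\|u_t\|$. We use
$$4Q(u,w)=Q(u+w,u+w)-Q(u-w,u-w).$$
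If $\rho\le0$, the even terms of $Q(y,y)$ are nonnegative and the odd terms are nonpositive. By (10), $|Q(y,y)|\le\|y\|^2/2$ for $y=u\pm w$, and so $|Q(u,w)|\le1/2$.

If $\rho>0$ and $d\le0$, we use $0\le Q(y,y)\le\|y\|^2$ instead. Together with $\langle u,w\rangle\ge0$, this gives $0\ge Q(u,w)\ge-\|u-w\|^2/4\ge-1/2$.

In both situations
$$|d|\le\frac{\omega}{2(1-\omega)^2}\le\frac\omega{1+\omega},$$
where the last step uses $\omega<1/5$. Hence $|d|\le\omega(1-|d|)\le\omega(1+\rho d)$.

*Case 2: $\rho>0$ and $d>0$.* The first Hermite coefficient of $u_t$ is $\omega_t$, so (10) gives
$$Q(u_t,u_t)\le\omega_t\{\tfrac12+\rho(\tfrac12-\omega_t)\}.$$
For $0\le a\le1/4$ and $0\le\rho\le1$,
$$\begin{aligned}(1-a)^2-(1-a\rho)\{\tfrac12+\rho(\tfrac12-a)\}&=\tfrac12(1-\rho)\{1-3a-(1+\rho)a(1-2a)\}\\&\ge\tfrac12(1-\rho)(1-a)(1-4a)\ \ge\ 0 .\end{aligned}$$
Taking $a=\omega_t$, we find
$$\frac{Q(u_t,u_t)}{(1-\omega_t)^2}\le\frac{\omega_t}{1-\omega_t\rho}\le\frac\omega{1-\omega\rho},$$
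and the same holds for $s$. The form $Q$ is positive semidefinite in this case, so the Cauchy–Schwarz inequality gives $d\le\omega/(1-\omega\rho)$. This is (4).

Lemma 2(ii) now yields $e_1\ge1-\omega=J(\bar q)$. ∎

**Remark 4.** Rule (9) is the working response of one Fisher scoring step for the marginal censored likelihood. Like the method of Liu and Houwing-Duistermaat (2025), it corresponds to a quadratic approximation of the loglikelihood. Here the approximation is made at $z(t)$ and on the scale $\tau(t)$ rather than $\sigma$. Its curvature does not depend on whether the measurement was detected.

**Remark 5.** The unfavourable models for Theorems 2 and 3 are noise-free step functions, but requiring smooth curves and $\sigma>0$ does not change the infima. These models have $X(t)=\sum_iy_i(t)\zeta_i$, with $y(t)$ on a finite-dimensional unit sphere. Replace $y$ by $\sqrt{1-\sigma^2}\,\tilde y$, where $\tilde y$ is a smooth curve on the sphere close to $y$ in $L^2$, and add errors of small variance $\sigma^2$. Then $\mu$, $\tau$ and $q$ are unchanged, while $C$ and $K$ change arbitrarily little in Hilbert–Schmidt norm. Since $\kappa_L>\kappa_{L+1}$, the change in $e_L$ is arbitrarily small too.

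## 3 Numerical illustration

### 3.1 Values of the guarantees

Table 1 evaluates the formulas above; no simulation is involved. The first three rows are exact worst cases, rounded to four decimals. The last row is a lower bound.

| Rule | Censoring probability | Components | $q=0.05$ | $0.10$ | $0.25$ | $0.50$ |
|---|---|---|---|---|---|---|
| Standard | at most $q$ | any $L$ | 0.9025 | 0.8100 | 0.5625 | 0.2500 |
| Standard | equal to $q$ | $L=1$ | 0.9861 | 0.9676 | 0.8969 | 0.6366 |
| Information | at most $q$ | $L=1$ | 0.9931 | 0.9831 | 0.9396 | 0.8183 |
| Information | at most $q$ | any $L$ | 0.9930 | 0.9828 | 0.9357 | 0.7780 |

*Table 1: Guaranteed efficiency of the components obtained after substitution.*

The first two rows show that, under light censoring, most of the possible loss of the standard method comes from variation of $q(t)$ over time. With at most 10% censoring at each time, the standard method can lose 19% of the optimal explained variance. The information rule loses less than 2%.

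### 3.2 Two examples

Liu and Houwing-Duistermaat (2025) simulate $X=\xi\psi$ with $\psi(t)=\sqrt2\cos(4\pi t)$, $\lambda_1=2$ and $\sigma=1$. For $c=0$ the standard method has $4K=C+R$, and $R$ contains only even powers of $\rho$. So $R(s,t)$ depends on $t$ only through $\psi(t)^2$. Since $\psi(t+1/4)=-\psi(t)$, we get $R\psi=0$. Also $\|R\|\le(1-2/\pi)\lambda_1<\lambda_1$. Therefore $v_1=\psi$ and $\kappa_1=1/2$ exactly. This agrees with the score variance 0.506 that they report for the traditional method in their densest setting. In this design substitution biases the eigenvalue but not the eigenfunction.

Their covariance estimator divides by products of weights that depend on the censoring indicators. It is therefore not a substitution rule, and our guarantees do not extend to it. For $\mu=c=0$ and $\sigma\to0$, the population version of their ratio, before their adjustment by a term $B(s,t)\sigma^2$, tends to
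$$\frac{E[\max\{X(s),0\}\max\{X(t),0\}]}{E[w(s)w(t)]},\qquad w(t)=1-0.498\cdot1\{X(t)\le0\}.$$
Take $X(t)=\zeta_1\cos(2\pi t)+\zeta_2\sin(2\pi t)$. This kernel is then a periodic function of $s-t$ that is positive almost everywhere. Its leading eigenfunction is constant and explains no true variance. For the standard method, $K$ is also diagonal in the Fourier basis. Theorem 2(a) forces its leading frequency to be one, so $e_1=1$.

## 4 Discussion

We have determined how far substitution can degrade functional principal components. When at most half of the measurements are censored at each time, the standard method keeps a fraction $(1-\bar q)^2$ of the optimal explained variance, and its leading eigenvalues do not overstate what it keeps. For the leading component, the information rule raises this fraction to $J(\bar q)$, and no substitution rule does better.

The results concern the population limit under the Gaussian model. The information rule needs $\mu(t)$ and $\tau(t)$, which can be estimated by univariate local likelihood as in the first stage of Murphy et al. (2024). We have not analysed the effect of this estimation. Methods that model pairs of censored measurements lie outside our class and can remove the bias altogether. Our bounds show how much explained variance that extra work can gain at most.

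Several cases remain open. For $L\ge2$, Theorem 3 determines the minimax efficiency only up to a gap of $(1-J)^2/J$, which is below $0.004$ for $\bar q\le1/4$ and below $0.041$ for $\bar q\le1/2$. We have not found $\mathcal E_1(q)$ exactly for $1/4<q<1/2$ or $1/2<q<0.765$. In the latter range the proof of Theorem 2 places it between $1-0.572h^2$ and $1-0.5h^2$. Finally, $q^*$ is the breakdown point for a constant censoring probability. When the probability varies over time, Theorems 1 and 2 show only that the breakdown point lies between $1/2$ and $q^*$.
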